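# Unpredictable tragedy and unbounded multistability near a critical point of the collective-risk game with coevolving risk and cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback-evolving games are usually analyzed by listing their stable equilibria, one of which is then selected by the initial state. We show that this picture can fail in the collective-risk game of Wang et al., where cooperation, risk and cost coevolve under linear feedback. We assume that the collective threshold lies strictly between one and the group size, that cooperation can pay at the lowest cost, and that the direct effect of cooperation on cost is below an explicit bound. For every such game we analyze a thin region of feedback coefficients next to an explicit critical point. There the tragedy of the commons is the only stable equilibrium. Nevertheless, for any $L$ and any $\eta>0$, an open set of coefficients supports $L$ stable cycles of cooperation whose basins, together with the basin of the tragedy, share a boundary of Hausdorff dimension greater than $3-\eta$ in the three-dimensional state space. Along one-parameter families in the same region, strange attractors occur on a set of positive measure, and infinitely many stable cycles occur on a residual subset of an interval. The proofs use no simulation. They reduce the model to an explicit area-preserving map that is the same for all these games.

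## Author summary

Can one tell from the present levels of cooperation, risk and cost whether a society will avoid collapse? In a recent model linking these three quantities, we prove that for certain feedback strengths the question is extremely hard to answer. Initial states leading to collapse and to many different forms of lasting cooperation are so finely interwoven that better measurements barely reduce the uncertainty. An arbitrarily small cut in the cost of cooperation can rescue a population, and another can ruin it. None of this is visible from the equilibria of the model.

## Introduction

Human decisions change the environment, and the changed environment alters the incentives behind later decisions. Weitz et al. [1] described this loop by coupling replicator dynamics to an environmental variable. Later work found bistability and limit cycles in such feedback-evolving games [2,3].

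The collective-risk dilemma [4,5] is a natural setting for feedback, since a group that misses its target may lose everything. Liu, Chen and Szolnoki [6] let the risk respond to cooperation, and Hua et al. [7] did the same for the cost. Both models are planar, so neither can be chaotic. Wang et al. [8] recently coupled all three variables. They classified the equilibria, exhibited up to three coexisting stable states, and concluded that the initial condition decides whether the tragedy of the commons is averted. They also suggested that an early reduction of cost could steer a population toward cooperation.

This leaves open how many outcomes the three-way feedback allows, and whether the outcome can be predicted from an imperfectly known initial state. Prediction depends on the geometry of basin boundaries, which may be fractal [12] and shared by many basins [13]. Chaos has been observed numerically in games with more strategies or more populations [9,10]. For three populations, Peixe and Rodrigues [11] combined numerical evidence with theory to obtain strange attractors in perturbations of a replicator system. We know of no earlier proof of chaos in a continuous-time feedback-evolving game with one population and two strategies.

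Here we address both questions for the unmodified model of [8], under two explicit assumptions and near a critical point of its feedback coefficients. The number of stable outcomes has no finite bound, and their common boundary with the tragedy can have dimension arbitrarily close to that of the whole state space.

Our method builds a separatrix map in the spirit of Chirikov [14] and rescales it to the Hénon map, as is done near homoclinic tangencies [20,22]. We then apply theorems of Gorodetski [15], Mora and Viana [17], Newhouse [18] and Robinson [19]. That weak dissipation turns elliptic orbits into many attractors is a known mechanism [23]. The new steps are the reduction of the game to the limit map, the proof that the game is dissipative there, and the analysis of that map.

## Materials and methods

Groups of $N$ players with endowment $b$ need at least $M$ cooperators to avoid a loss. Let $x$ be the fraction of cooperators, $r$ the risk, and $c$ the cost of cooperating, with bounds $0<\beta<\alpha$. The model of [8] is

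$$
\begin{cases}
\dot x=x(1-x)\,[\,b\,r\,\Gamma(x)-c\,],\\
\dot r=r(1-r)\,[\mu_1(1-x)-\mu_2x],\\
\dot c=(\alpha-c)(c-\beta)\,[\theta_1(1-x)-\theta_2x+\theta_3r-\theta_4(1-r)],
\end{cases}\tag{1}
$$

where $\Gamma(x)=\binom{N-1}{M-1}x^{M-1}(1-x)^{N-M}$ and all coefficients are positive. Initial states lie in the open box $(0,1)^2\times(\beta,\alpha)$. The *tragedy* is the equilibrium $(0,1,\alpha)$.

Three levels of cooperation organize the dynamics:

$$
\hat x=\frac{M-1}{N-1},\qquad x^*=\frac{\mu_1}{\mu_1+\mu_2},\qquad x^\circ=\frac{\theta_1+\theta_3}{\theta_1+\theta_2}.
$$

A player is most likely to be pivotal at $\hat x$. The risk is stationary at $x^*$, and at maximal risk the cost is stationary at $x^\circ$. The *critical point* is where all three coincide. We fix the feedback strengths

$$
\mu=\mu_1+\mu_2,\qquad B=(\alpha-\beta)(\theta_1+\theta_2),\qquad C=(\alpha-\beta)(\theta_3+\theta_4)
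$$

and vary

$$
\delta=\hat x-x^*,\qquad \varepsilon=B(x^\circ-x^*).
$$

These five numbers determine the feedback terms. Any $\mu,B,C>0$ and any small $\delta,\varepsilon$ are realized by positive coefficients. Throughout we assume

- **(A1)** $1<M<N$ and $\beta<b\,\Gamma(\hat x)$;
- **(A2)** $B<(N-1)\beta$.

Without the last inequality in (A1), cooperators never outperform defectors. All main-text examples of [8] satisfy both assumptions. They have $N=8$, $M=5$, $\beta=0.1$, $b\Gamma(\hat x)\approx0.59$ and $B\le0.5$.

We work with $\delta>0$. By Table 1 of [8], the tragedy is then the only stable equilibrium, since each of the other stability conditions forces $x^*>\hat x$.

A *stable cycle* is a hyperbolic attracting periodic orbit in the open box. A *strange attractor* is a compact invariant set in the open box whose basin has nonempty interior and which contains a dense orbit with a positive Lyapunov exponent. On either, cooperation persists forever, with time average $x^*$. Dimension means Hausdorff dimension.

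## Results

Near the critical point the population moves in long rounds. Cooperation lowers the risk and then declines, the risk climbs back, and cooperation either recovers or dies out. Our first result describes one round through the area-preserving map

$$
F_a(p,q)=\bigl(q,\ f_a(q)-p\bigr),\qquad f_a(q)=2q+a-\log q,\qquad q>0. \tag{2}
$$

Here $p$ and $q$ measure the margins by which collapse is avoided in two successive rounds.

**Theorem 1.** *Assume (A1) and (A2). There are constants $A_1,A_2>0$ with the following property. Set*

$$
\delta=A_1\,\varepsilon^{-1}e^{-a-A_2/\varepsilon},\qquad\varepsilon>0. \tag{3}
$$

*Then a cross-section in the plane $x=\hat x$ has coordinates $(p,q)$, covering any given compact subset of $\mathbb R^2$ for small $\varepsilon$, in which the return map $R$ of (1) satisfies the following, uniformly for $a$ in compact sets.*

1. *As $\varepsilon\to0$, $R\to F_a$ on compact subsets of $\{q>0\}$ and $R^{-1}\to F_a^{-1}$ on compact subsets of $\{p>0\}$, with all derivatives in $(p,q,a)$.*
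2. *Any compact subset of $\{q<0\}$ lies in the basin of the tragedy for small $\varepsilon$.*
3. *On any compact subset of $\{q>0\}$, $R$ strictly contracts a smooth area form for small $\varepsilon$.*

The remaining theorems also assume (A1), (A2) and (3). A fractal boundary appears over a wide range of $a$.

**Theorem 2.** *Let $J\subset(-\log4,\infty)$ be a compact interval. For all small $\varepsilon$ and all $a\in J$, system (1) has a stable cycle whose basin shares a boundary of dimension greater than $2$ with the basin of the tragedy.*

Our main result shows how far this goes.

**Theorem 3.** *For every integer $L\ge1$ and every $\eta\in(0,1)$, there is a value of $a$ such that the following hold for all small $\varepsilon$.*

1. *System (1) has $L$ stable cycles, and a set of dimension greater than $3-\eta$ lies on the boundary of each of their basins and of the basin of the tragedy.*
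2. *For all small $\rho$, the initial states within distance $\rho$ of all $L+1$ basins have volume at least $\rho^{\eta}$.*
3. *For some $(x_0,r_0)$, the costs $c$ for which $(x_0,r_0,c)$ lies on all $L+1$ boundaries form a set of dimension greater than $1-\eta$. Along this line, all $L+1$ basins accumulate at each point of a subset of dimension greater than $1-\eta$.*

*These properties persist under sufficiently small changes of all real parameters, and under sufficiently $C^2$-small changes of the two feedback brackets in (1).*

For a smooth boundary, halving the measurement error halves the volume of uncertain initial states. By part 2, that volume can instead decay more slowly than any prescribed power of the error. By part 3, the outcome is not monotone in the initial cost: arbitrarily small cost reductions can switch it in either direction.

**Theorem 4.** *For every small $\varepsilon$:*

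1. *the values of $a$ for which (1) has a strange attractor include a set of positive Lebesgue measure;*
2. *for $a$ in a residual subset of some interval, (1) has infinitely many stable cycles whose basins, together with the basin of the tragedy, share a boundary of dimension greater than $2$.*

Table 1 collects these results. The proofs are in the S1 File.

**Table 1. Lasting cooperation when the tragedy is the only stable equilibrium (small $\varepsilon$).**

| Values of $a$ | Cooperative attractors | Dimension of boundary shared with the tragedy |
|---|---|---|
| Any compact interval in $(-\log 4,\infty)$ | At least one stable cycle | $>2$ |
| An interval depending on $L,\eta,\varepsilon$ | At least $L$ stable cycles | $>3-\eta$ |
| A residual subset of an interval | Infinitely many stable cycles | $>2$ |
| A set of positive measure | A strange attractor | Not studied |

## Discussion

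Coupling cooperation, risk and cost produces behavior that neither planar model can show. The mechanism is that a narrow escape keeps the risk high for a long time. This raises the cost, which changes the next decline of cooperation and hence the next margin of escape. The logarithm in (2) is the duration of the narrow escape. The cost feedback is essential. If $\delta>0$ and the cost is frozen, the divergence formula in Section A excludes all cycles.

The conclusion of [8] that initial conditions determine the outcome therefore needs two qualifications. A list of stable equilibria can miss infinitely many cooperative outcomes. Also, the dependence on the initial state can be too intricate to use for forecasting or for choosing a one-time subsidy.

Our results have limits. The region (3) is exponentially thin, and the windows in Theorems 3 and 4 are narrow parts of it. The attractors we construct have cost close to $\beta$ and mean risk $1-\varepsilon/C$, and we give no lower bound on the size of their basins. We make no claim about $\delta\le0$, where the multistable equilibria of [8] occur. It remains open how far the chaotic region extends from the critical point, and how it appears in finite populations.

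## Supporting information

**S1 File. Proofs of Theorems 1–4.**

A *horseshoe* is an infinite, transitive, totally disconnected, locally maximal hyperbolic set of a smooth surface diffeomorphism. Besides the inclination lemma, we use three published results.

**(F1)** [20,21] A saddle with a transverse homoclinic orbit belongs to a horseshoe. A horseshoe $\Lambda$ persists under $C^2$-small perturbations. Its dimension is $d_s+d_u$, where $d_s,d_u\in(0,1)$ vary continuously, and $\dim W^s(\Lambda)\ge1+d_u$. The stable manifold of a periodic orbit in $\Lambda$ is dense in $W^s(\Lambda)$. A curve crossing that manifold transversally crosses the leaves of $W^s(\Lambda)$ transversally in a set of dimension at least $d_u$.

**(F2)** (Gorodetski [15], building on Duarte [16].) For every $\eta>0$ there are $A>-1$, arbitrarily close to $-1$, for which $(X,Y)\mapsto(Y,-X+A-Y^2)$ has a horseshoe of dimension greater than $2-\eta$ containing the saddle fixed point.

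**(F3)** [17–20] Suppose a smooth one-parameter family of surface diffeomorphisms generically unfolds a quadratic homoclinic tangency of an area-contracting saddle with no resonances up to a sufficiently high finite order. Then strange attractors occur for a set of nearby parameters of positive measure, and infinitely many sinks occur for a residual subset of some nearby interval. These attractors can be found in any prescribed neighborhood of the closure of the tangency orbit.

### A. Proof of Theorem 1

**Coordinates.** Put $n=N-1$, $k=B/\mu$ and $\lambda=n\beta/\mu$, so that (A2) reads $k<\lambda$. Let

$$
u=\log\frac{x}{1-x},\quad v=\log\frac r{1-r},\quad w=\log\frac{c-\beta}{\alpha-c},\quad z=w-kv,\quad y=c-\beta .
$$

Then $y=(\alpha-\beta)e^{z+kv}/(1+e^{z+kv})$, and (1) becomes

$$
\dot u=br\Gamma-\beta-y,\qquad \dot v=\mu(\hat x-x-\delta),\qquad \dot z=\varepsilon-C(1-r).\tag{S1}
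$$

Let $x_1<\hat x<x_2$ be the roots of $b\Gamma=\beta$, and let $u_1<\hat u<u_2$ be the corresponding values of $u$. If $x<x_1$ at some time, then $\dot u\le b\Gamma-\beta<0$ from then on. Hence $x\to0$, then $r\to1$, then $c\to\alpha$. So $\{x<x_1\}$ lies in the basin of the tragedy.

The function $G=1/\Gamma$ satisfies $dG/du=n(x-\hat x)G$. Writing $r(v)=(1+e^{-v})^{-1}$, define

$$
g(v)=\frac b\beta\int_0^\infty r(v+s)\,\lambda e^{-\lambda s}\,ds,\qquad H=e^{-\lambda v}\bigl(g(v)-G(u)\bigr).
$$

Then $g'=\lambda(g-br/\beta)>0$, $g(-\infty)=0$, and $g=b/\beta+O(e^{-v})$ as $v\to\infty$. Differentiating along (S1) gives the exact identity

$$
\dot H=n\,e^{-\lambda v}\bigl[\delta\,(br-\beta G)+(x-\hat x)\,G\,y\bigr].\tag{S2}
$$

**The unperturbed loop.** When $\delta=y=0$, the curve $H=0$ is an orbit $(\bar u(t),\bar v(t))$, on which $\dot u=\Gamma(br-\beta g)<0$. Normalize it by $\bar u(0)=\hat u$. Put

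$$
I_1=(0,\infty),\quad I_2=(-\infty,0),\quad \nu_i=\mu|x_i-\hat x|,\quad \tau_i=1/(\lambda\nu_i).
$$

As $|t|\to\infty$ in $I_i$, we have $\bar u=u_i+O(e^{-\nu_i|t|})$ and $\bar v=\nu_i|t|+v_i+O(e^{-\nu_i|t|})$ for constants $v_i$.

The loop is closed on $r=1$ by the solution $U$ of $\dot U=b\Gamma-\beta$ with $U(0)=\hat u$. This equation has eigenvalues $1/\tau_1$ at $u_1$ and $-1/\tau_2$ at $u_2$. By analytic linearization, when $U(t)$ is near $u_i$,

$$
b/\beta-G(U(t))=S_i\bigl(e^{-|t|/\tau_i}\bigr),
$$

where $S_i$ is analytic, $S_i(0)=0$ and $S_i'(0)>0$. In particular, $U$ extends holomorphically to a strip around the real axis.

With $\Xi(t)=\int_0^t(1-\bar r)\,dt'$, define

$$
\Theta_i=\int_{I_i}(1-\bar r)\,dt,\qquad D_i=n\int_{I_i}e^{-\lambda\bar v}(\beta\bar G-b\bar r)\,dt,\qquad K_i=\tau_i\bigl(\log S_i'(0)-\lambda v_i\bigr),
$$

$$
E_i=n(\alpha-\beta)\int_{I_i}e^{(k-\lambda)\bar v+\varepsilon t-C\Xi(t)}(\bar x-\hat x)\,\bar G\,dt .
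$$

For small $\varepsilon$ the integrands decay exponentially, because $k<\lambda$. Write $\tau,\Theta,D,K,E$ for the sums over $i=1,2$. Clearly $\tau,\Theta,D>0$.

We also have $E>0$ for small $\varepsilon$. Indeed $(\bar x-\hat x)\,dt=-d\bar v/\mu$ and $\bar G=g(\bar v)$. If $t_-<0<t_+$ are the two times at which $\bar v=v$, then

$$
E\big|_{\varepsilon=0}=\frac{n(\alpha-\beta)}\mu\int_{\bar v(0)}^\infty e^{(k-\lambda)v}g(v)\bigl[e^{-C\Xi(t_-)}-e^{-C\Xi(t_+)}\bigr]dv>0 .
$$

Set $A_1=e^{K/\tau}/(\tau D)$ and $A_2=C\Theta/\tau$, and let

$$
\sigma=\varepsilon\tau D\delta=e^{K/\tau-a-A_2/\varepsilon}.
$$

Let $\Sigma$ be the part of $\{u=\hat u\}$ with $v$ near $\bar v(0)$, and $\Sigma'$ the part with $v$ large. On both, $(H,z)$ are coordinates. Define $(p,q)$ on $\Sigma$ by

$$
\sigma q=H-\delta D_1+e^zE_1,\qquad \sigma p=H+\delta D_2-e^zE_2 .
$$

For bounded $(p,q)$ we then have $H=O(\delta)$ and

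$$
e^z=(\delta D/E)\bigl(1+\varepsilon\tau(q-p)\bigr).\tag{S3}
$$

Below, $\omega$ denotes any quantity $O(e^{-\gamma/\sqrt\varepsilon})$ and $\omega_*$ any quantity $O(e^{-\gamma/\varepsilon})$, for some $\gamma>0$. Both absorb powers of $1/\varepsilon$. Put $t_1=\varepsilon^{-1/2}$, and note that $\omega_*e^{O(t_1)}=\omega_*$.

**Lemma 1.** *Let $(p,q,a)$ range over a compact set with $q>0$. The forward orbit reaches $\Sigma'$ after time $T_1=K_1-\tau_1\log(\sigma q)+\omega$, with*

$$
H=\sigma(q+\omega),\qquad z=z(0)+\varepsilon T_1-C\Theta_1+\omega .
$$

*On a compact set with $p>0$, the backward orbit reaches $\Sigma'$ after time $T_2=K_2-\tau_2\log(\sigma p)+\omega$, with*

$$
H=\sigma(p+\omega),\qquad z=z(0)-\varepsilon T_2+C\Theta_2+\omega .
$$

*These quantities are holomorphic, with the same estimates, on a fixed complex neighborhood of the compact set.*

*Proof.* We treat the forward orbit. The backward orbit is handled identically near $u_2$. The functions $x,r,\Gamma$ and their first derivatives are bounded for $|\operatorname{Im}u|,|\operatorname{Im}v|\le1$, so the estimates below apply to complex data.

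*Step 1: $0\le t\le t_1$.* Here $\delta$ and $y$ are $\omega_*$. By Gronwall's inequality, so are $u-\bar u$, $v-\bar v$ and $z-z(0)-\varepsilon t+C\Xi(t)$. Thus

$$
y=(\alpha-\beta)e^{z(0)+k\bar v+\varepsilon t-C\Xi(t)}(1+\omega_*).
$$

Integrate (S2). The tails of $D_1$ and $E_1$ beyond $t_1$ are $\omega$, so

$$
H(t_1)=H(0)-\delta D_1+e^{z(0)}E_1+\delta\omega=\sigma(q+\omega).
$$

*Step 2: $t_1\le t\le t_2:=\tau_1A_2/\varepsilon-t_1$.* Consider the three errors

$$
v-\nu_1t-v_1,\qquad H/\sigma-q,\qquad z-z(0)-\varepsilon t+C\Theta_1 ,
$$

which are $\omega$ at $t_1$. Suppose that up to time $t$ they have modulus at most $1$, and that $u$ stays in a small disc around $u_1$ on which $G$ is invertible. Since $\varepsilon t=O(1)$ and $k<\lambda$, we get $y=O(|\delta|e^{k\nu_1t})=\omega_*$. From $G(u)=g(v)-He^{\lambda v}$ we get

$$
u-u_1=O\bigl(e^{-\nu_1t}+|\sigma|e^{t/\tau_1}\bigr).
$$

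Both the supremum and the integral of this bound over $[t_1,t_2]$ are $\omega$, because $|\sigma|e^{t_2/\tau_1}\asymp e^{-t_1/\tau_1}$. By (S1) and (S2), the derivatives of the three errors are respectively

$$
O(|u-u_1|+|\delta|),\qquad O\bigl(\varepsilon^{-1}e^{-(\lambda-k)\nu_1t}\bigr),\qquad O(e^{-\nu_1t}).
$$

So the errors remain $\omega$, and by continuation the supposition holds up to $t_2$. At that time

$$
b/\beta-G(u)=\sigma q\,e^{\lambda v_1+t_2/\tau_1}(1+\omega).\tag{S4}
$$

*Step 3: $t_2\le t\le t_2+2t_1$.* Inverting $S_1$ in (S4) gives $u(t_2)=U(t_2-T)$, where

$$
T=K_1-\tau_1\log(\sigma q)+\omega=t_2+t_1+O(1).
$$

On this interval $v$ changes by $O(t_1)$, so $1-r$, $y$ and $\dot H/\delta$ remain $\omega_*$. Gronwall's inequality gives $u(t)=U(t-T)+\omega_*$, also for $t$ in a thin complex strip. Since $\dot U(0)\neq0$, the orbit meets $u=\hat u$ at a time $T_1=T+\omega_*$ depending holomorphically on the data. Meanwhile $H/\sigma$ and $z-\varepsilon t$ change by $\omega_*$. ∎

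**Part 1.** On $\Sigma'$ use the coordinates $H/\sigma$ and $z/(\varepsilon\tau)$, the second shifted by a suitable constant depending on $\varepsilon$ and $a$. By Lemma 1, (S3) and the definition of $\sigma$, the forward and backward maps $\Phi_1,\Phi_2:\Sigma\to\Sigma'$ converge to

$$
\Bigl(q,\ q-p-\tfrac{\tau_1}{\tau}\log q\Bigr)\qquad\text{and}\qquad\Bigl(p,\ q-p+\tfrac{\tau_2}\tau\log p-a\Bigr).
$$

By Cauchy's estimates all derivatives converge. Both limits are diffeomorphisms between half-planes. Composing them gives $R=\Phi_2^{-1}\circ\Phi_1\to F_a$, and likewise for the inverse.

**Part 2.** Steps 1 and 2 also apply when $q$ is negative and bounded away from zero. Then (S4) gives $G(u)>b/\beta$ with $u$ near $u_1$, so $x<x_1$.

**Part 3.** With respect to the volume form $e^{-\lambda v}G\,du\,dv\,dw$, the divergence of the flow is

$$
-nc(x-\hat x)+n\beta(x-x^*)=nc\delta-ny(x-x^*).
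$$

Since $B(x-x^*)=\varepsilon-C(1-r)-\dot w$, its integral over one return is

$$
n\delta\!\int\! c\,dt+\frac nB\!\int\! y\,dw+\frac{nC}B\!\int\! y(1-r)\,dt-\frac{n\varepsilon}B\!\int\! y\,dt .\tag{S5}
$$

Put $V=A_2/(\lambda\varepsilon)$ and $Y=\delta e^{kV}$, so that $\delta=Y\omega_*$. The return takes time $O(1/\varepsilon)$. During it, $v$ is bounded below and $y\asymp\delta e^{kv}$.

In Step 1 we have $v=O(t_1)$. In Steps 2 and 3 we have $H\asymp\sigma$ and $He^{\lambda v}=g-G\le b/\beta$. Hence $v\le V+O(1)$ throughout. On $\Sigma'$, $g-G$ is bounded away from zero, so $v=V+O(1)$ for a unit of time. Therefore $\int y\,dt$ is at least a positive constant times $Y$.

The first three terms of (S5) are $Y\omega_*$. For the second, $\int y\,dw$ is the increment of $(\alpha-\beta)\log(1+e^w)$, which is $O(\delta)$. For the third, $y(1-r)=O(\delta e^{(k-1)v})$. So (S5) is negative. By Liouville's formula, $R$ strictly contracts the flux of the volume form through $\Sigma$. ∎

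### B. Long excursions of the limit map

Orbits of $F_a$ correspond to sequences with

$$
h_{j+1}-2h_j+h_{j-1}=a-\log h_j.\tag{S6}
$$

The reflection $(p,q)\mapsto(q,p)$ conjugates $F_a$ to its inverse.

**Lemma 2.** *Fix $Q$. For all large $m$ there is a function $\varphi_m(p,q)$, holomorphic in $(p,q,a)$ for $|p|,|q|,|a|\le Q$, with $|\varphi_m|\le e^{-m}$. For real arguments it is positive, and*

$$
F_a^{m+1}\bigl(p,\varphi_m(p,q)\bigr)=\bigl(\varphi_m(q,p),q\bigr).\tag{S7}
$$

*For each real $a'\in[-Q,Q]$ there is $\chi\in(0,e^{-m})$ such that, uniformly for $|a-a'|\le e^{-m}$ as $m\to\infty$,*

$$
\partial_q\varphi_m(p,q)=\chi\,e^{1-p-q}(1+o(1)).\tag{S8}
$$

*Proof.* First solve (S6) for $0<j<m$, with $h_0=\xi$ and $h_m=\xi'$ prescribed in the unit disc. Let $\mathcal G_{ji}>0$ be the Dirichlet Green function of the negative second difference. Its row sums are $e_j=j(m-j)/2$, which lie in $[(m-1)/2,\,m^2/8]$. For $\rho_j=h_j/e_j$ the equations read

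$$
\rho_j=\frac{(1-j/m)\xi+(j/m)\xi'}{e_j}+\sum_i\frac{\mathcal G_{ji}}{e_j}\,(\log e_i+\log\rho_i-a).
$$

The sum is an average. For large $m$, the right side therefore maps the convex set

$$
\{\operatorname{Re}\rho_j\ge\tfrac12\log m,\quad |\rho_j|\le3\log m\ \text{ for all } j\}
$$

into itself, with Lipschitz constant at most $2/\log m$ in the maximum norm. It has a unique fixed point, holomorphic in $(\xi,\xi',a)$.

Write $h_1=s(\xi,\xi')$, so that $h_{m-1}=s(\xi',\xi)$ by symmetry. The contraction gives

$$
\operatorname{Re}s\ge\tfrac14(m-1)\log m,\qquad |\partial_1s|,\ |\partial_2s|\le2,\qquad |\partial_as|\le m .
$$

For real data, the derivatives $h'_j=\partial h_j/\partial\xi'$ satisfy $h'_j=j/m+\sum_i\mathcal G_{ji}h'_i/h_i$. The Neumann series has positive terms, so $\partial_2s\ge1/m$.

Now impose (S6) at $j=0$ and $j=m$, with $h_{-1}=p$ and $h_{m+1}=q$:

$$
\xi=e^{a-p+2\xi-s(\xi,\xi')},\qquad \xi'=e^{a-q+2\xi'-s(\xi',\xi)} .
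$$

This is a contraction of the unit bidisc into the bidisc of radius $e^{-m}$. By symmetry its solution has the form $\xi=\varphi_m(p,q)$, $\xi'=\varphi_m(q,p)$, which proves (S7).

Differentiating in $q$ gives $\partial_q\xi'=-\xi'(1+o(1))$ and $\partial_q\xi=\xi\xi'\,\partial_2s\,(1+o(1))$. Moreover $s$ and $\partial_2s$ differ by $O(me^{-m})$ from their values at $(\xi,\xi',a)=(0,0,a')$. This proves (S8), with $\chi=e^{2a'-1-2s}\,\partial_2s$ evaluated at that point. ∎

Since $Q$ is arbitrary, Cauchy's estimates show that each derivative of $\varphi_m$ is $O(e^{-m})$ on bounded sets.

### C. A saddle on all basin boundaries, and the proof of Theorem 2

Fix a compact interval $J$ of values of $a$. Invariant manifolds of a periodic point refer to its whole orbit unless stated otherwise.

**Lemma 3.** *For each large $m$ and all $a\in J$, the map $F_a^{m+1}$ has a saddle fixed point $P$ on the diagonal with the following properties.*

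1. *The stable manifold of the point $P$ contains a graph $q=\psi(p)$, $|p|\le2$.*
2. *For each $Q$ and all $l\ge l_0(Q,J)$, $W^u(P)$ contains a graph $p=\psi_l(q)$, $|q|\le Q$. It is the image under $F_a^{l+1}$ of a piece of the graph $p=\psi(q)$.*

*The functions $\psi$ and $\psi_l$ are positive. They and their derivatives, including those in $a$, are $O(e^{-m})$ and $O(e^{-l})$ respectively. Reflection exchanges $W^s(P)$ and $W^u(P)$.*

*Proof.* Take $P=(p_*,p_*)$ with $p_*=\varphi_m(p_*,p_*)$. By (S7), the trace of $DF_a^{m+1}$ at $P$ is

$$
\frac{1-(\partial_p\varphi_m)^2+(\partial_q\varphi_m)^2}{\partial_q\varphi_m}>2,
$$

so $P$ is a saddle. Given complex $|p_0|\le3$, the equations

$$
q_i=\varphi_m(p_i,q_{i+1}),\qquad p_{i+1}=\varphi_m(q_{i+1},p_i),\qquad i\ge0,
$$

define a contraction on sequences bounded by $1$. Its fixed point is a forward orbit of $F_a^{m+1}$. Applying the contraction estimate to upper limits shows that this orbit tends to $P$. Set $\psi(p_0)=q_0$.

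For part 2, solve $p'=\psi(\varphi_l(p',q))$ by contraction and put $\psi_l(q)=\varphi_l(q,p')$. All these functions are holomorphic, so Cauchy's estimates apply. ∎

For large $l$, the graph of $\psi_l$ crosses the stable graph transversally, away from $P$. So $P$ belongs to a horseshoe. For small $\varepsilon$, the saddle and the horseshoe persist for $R$, and we keep their names.

**Lemma 4.** *Let $\mathcal K\subset(0,\infty)^2$ be compact. For small $\varepsilon$ and all $a\in J$, $W^u(P)$ meets the basin of the tragedy and the basin of every stable cycle whose $R$-orbit lies in $\mathcal K$. Each of these basins contains the graph of a continuous function $[-1,1]\to(-\frac14,\frac14)$, and they share a boundary of dimension greater than $2$.*

*Proof.* By compactness it suffices to work near one value of $a$. The manifold $W^u(P)$ contains a point near $(0,-1)$, which leads to the tragedy by Theorem 1.

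We next enclose $\mathcal K$ by invariant manifolds. Choose $\rho>e^{a+1}$ with $\mathcal K\subset(0,\rho)^2$. By the proof of Lemma 2, for some large $j$ there is a solution of (S6) with $h_0=h_j=0$ and $h_1,\dots,h_{j-1}>\rho$. Increase $s=h_1$ from this value, keeping $h_0=0$, and let primes denote derivatives in $s$. The quantities $W_i=h_{i+1}'h_i-h_i'h_{i+1}$ satisfy

$$
W_0=0,\qquad W_i-W_{i-1}=h_i'\,(\log h_i-a-1).
$$

As long as $h_1,\dots,h_{j-1}>\rho$ and $h_j\ge0$, induction gives $W_i>0$ and $h'_{i+1}>0$ for $1\le i<j$. These conditions therefore persist for all larger $s$. Also $h_j/h_{j-1}\to j/(j-1)>1$ as $s\to\infty$.

Hence the curve $F_a^{j-1}(0,s)=(h_{j-1},h_j)$ leaves the horizontal axis transversally and stays in $p>\rho$. Its polar angle increases, and it reaches the diagonal with slope greater than $1$. This arc, its reflection and the two axes bound a quadrilateral that contains $(0,\rho)^2$ and has transverse corners.

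Replace $(0,s)$ by $(\psi_l(s),s)$ throughout, with $l$ large. We obtain a domain $\mathcal D\supset\mathcal K$, with compact closure in $(0,\infty)^2$, bounded by two arcs of $W^u(P)$ and two arcs of $W^s(P)$. Such a domain persists for $R$.

We now use an area argument of the kind used for Hénon attractors [24]. Take a small disc in the basin of a sink whose orbit lies in $\mathcal K$, centered at a point of that orbit. By Theorem 1, $R^{-1}$ expands area uniformly on $\overline{\mathcal D}$. So some backward image of the disc is not contained in $\mathcal D$. The first such image is connected and contains a point of $\mathcal K$, so it meets $\partial\mathcal D$. It cannot meet $W^s(P)$, so it meets $W^u(P)$.

By the inclination lemma, an open invariant set that meets $W^u(P)$ contains arcs $C^1$-close to any compact arc of $W^s(P)$. This is the usual criterion for shared boundaries [13], and it provides the graphs. By (F1), the stable set of the horseshoe lies on the boundary of each basin. Including the flow direction, it has dimension at least $2+d_u>2$. ∎

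*Proof of Theorem 2.* The fixed point $(e^a,e^a)$ of $F_a$ has trace $2-e^{-a}$, so it is elliptic for $a>-\log4$. It persists for $R$ with nonreal multipliers. Their product is less than $1$ by Theorem 1, so the point is a sink. Apply Lemma 4. ∎

### D. Proof of Theorem 3

Let $\mathcal H_\kappa$ be the area-preserving map $(X_{i-1},X_i)\mapsto(X_i,X_{i+1})$ defined by

$$
X_{i+1}-2X_i+X_{i-1}=X_i^2-\kappa .\tag{S9}
$$

The substitution $X\mapsto-X-1$ turns it into the map in (F2), with $A=\kappa-1$. For $0<\kappa<1$ it has a saddle at $X=\sqrt\kappa$ and an elliptic point at $X=-\sqrt\kappa$.

**Lemma 5.** *For some $\kappa\in(0,1)$, the map $\mathcal H_\kappa$ has $L$ elliptic orbits of distinct periods and a horseshoe with $d_u>1-\eta$ containing the saddle.*

*Proof.* By (F1) and (F2), the horseshoe exists on an open interval of $\kappa$ in $(0,1)$. Elliptic orbits persist, so it suffices to find one of arbitrarily large period in every subinterval. We use Birkhoff's classical argument.

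The elliptic fixed point has rotation angle $\vartheta$, with $\cos\vartheta=1-\sqrt\kappa\in(0,1)$. Its first Birkhoff coefficient is a nonzero multiple of

$$
\frac2{1-\cos\vartheta}+\frac1{\cos2\vartheta-\cos\vartheta}=\frac{1+4\cos\vartheta}{(1-\cos\vartheta)(1+2\cos\vartheta)}\ne0 .
$$

Choose $\kappa'$ in the subinterval such that $\vartheta/2\pi$ is rational with large denominator $d\ge5$. In a local complex coordinate,

$$
\mathcal H_\kappa^d(\zeta)=\zeta\, e^{i(\nu+\gamma|\zeta|^2)}+O(|\zeta|^4),
$$

where $\gamma\neq0$ and $\nu$ changes sign at $\kappa'$. At $\kappa'$ the origin is an isolated fixed point of index $1$.

For nearby $\kappa$ with $\nu\gamma<0$, a small closed curve around the origin is displaced only radially. It meets its image by area preservation, which gives points of period $d$. The origin still has index $1$, so the indices of the other nearby fixed points sum to zero.

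These points are nondegenerate for all but finitely many $\kappa$. Indeed, the set of complex $\kappa$ for which (S9) has a degenerate $d$-periodic solution is constructible, hence finite or cofinite. For large $|\kappa|$, every periodic solution has $X_i^2=\kappa+O(|\kappa|^{1/2})$ and is nondegenerate by diagonal dominance. So the set is finite.

Thus one of the points has index $+1$, which means that its trace is below $2$. The trace is also close to $2$, so the point is elliptic. ∎

**The Hénon map inside $F_a$.** Let $a_0=-1-\log2$. Then

$$
f_{a_0}(\tfrac12)=f_{a_0}'(\tfrac12)=0,\qquad f_{a_0}''(\tfrac12)=4,\qquad\partial_af_a=1.\tag{S10}
$$

Fix the saddle $P$ of Lemma 3 for $J=[a_0-1,a_0+1]$, and let $m$ now denote a new large integer.

By (S8), $(q,q')\mapsto(q,\varphi_m(q,q'))$ is a chart for $|q|,|q'|\le2$. By (S7), $F_a^{m+2}$ acts in this chart as $(q_{i-1},q_i)\mapsto(q_i,q_{i+1})$, where

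$$
\bigl[\varphi_m(q_i,q_{i+1})-\varphi_m(q_i,q_i)\bigr]+\bigl[\varphi_m(q_i,q_{i-1})-\varphi_m(q_i,q_i)\bigr]=\Psi_a(q_i)\tag{S11}
$$

and $\Psi_a(q)=f_a(q)-2\varphi_m(q,q)$.

By (S10) there are $(\hat q_m,a_m)\to(\frac12,a_0)$ at which $\Psi=\Psi'=0$. Take $\chi$ from (S8) with $a'=a_m$, and substitute

$$
q_i=\hat q_m+\tfrac12\chi X_i,\qquad a=a_m-\tfrac12\chi^2\kappa .
$$

After division by $\chi^2/2$, equation (S11) becomes (S9) up to an error $o(1)$, uniformly for bounded complex $X_i$. So the rescaled map $F_a^{m+2}$ converges to $\mathcal H_\kappa$ with all derivatives on compact sets.

Take $\kappa$ from Lemma 5 and $m$ large. Then $F_a$ has $L$ elliptic orbits in $(0,\infty)^2$ and a horseshoe $\Lambda$ with $d_u>1-\eta$. The horseshoe contains a saddle $O$ with chart coordinates $(q_+,q_+)$, where $\Psi_a(q_+)=0<\Psi_a'(q_+)$. By convexity, $\Psi_a>0$ on $(q_+,1]$.

**The unstable manifold of $O$.** One branch of it starts in the triangle $\mathcal T=\{q_+<q<q'<1\}$ of the chart. If $(q,q')\in\mathcal T$ has image $(q',q'')$ in the chart, then (S11) and $\partial_q\varphi_m>0$ give $q''>q'$.

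The branch cannot stay in $\mathcal T$, since its orbits would then increase to a zero of $\Psi_a$ in $(q_+,1]$. Its first exit point is the image of a point of $\mathcal T$, so that exit point has second coordinate $1$. By (S7), $W^u(O)$ therefore contains an arc within $e^{-m}$ of the vertical axis whose ordinate sweeps $(q_+,1]$.

Write $f=f_{a_0}$. We have

$$
F_{a_0}^2(0,q)=\bigl(f(q),\ f(f(q))-q\bigr).
$$

For $\frac12<q\le1$ the abscissa lies in $(0,\frac12)$. The ordinate tends to $+\infty$ as $q\downarrow\frac12$, and at $q=1$ it equals $f(1-\log2)-1\approx-0.90$. So for large $m$, $W^u(O)$ contains a compact arc in the strip $0<p<\frac12$ running from $q>\frac12$ to $q<-\frac12$. Fix such an $m$. This fixes $a$.

**Part 1.** For small $\varepsilon$, the horseshoe, the bound on $d_u$ and this arc all persist for $R$. The elliptic orbits become sinks, as in the proof of Theorem 2. The arc crosses the graphs given by Lemma 4, so $W^u(O)$ meets all $L+1$ basins. By the inclination lemma and (F1), the stable set of $\Lambda$ for the flow lies on all their boundaries. Its dimension is at least $2+d_u>3-\eta$.

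**Part 2.** A compact piece of this set has dimension greater than $3-\eta$. Its lower box dimension is at least as large, so its $\rho$-neighborhood has volume at least $\rho^\eta$ for small $\rho$.

**Part 3.** Work in coordinates $(u,v,w)$. Let $\mathcal S$ be the two-dimensional stable manifold of the periodic orbit through $O$, and let $\mathcal X$ be the vector field.

Suppose $\partial_w$ were everywhere tangent to $\mathcal S$. Then so would be $[\partial_w,\mathcal X]=-(dc/dw)\,\partial_u$. This would make $v$ constant on $\mathcal S$, which is false along the periodic orbit. So some line of fixed $(x_0,r_0)$ crosses $\mathcal S$ transversally.

Project this line to $\Sigma$ along the flow. By (F1), it crosses the stable leaves of $\Lambda$ transversally in a set of dimension greater than $1-\eta$. Each basin contains arcs $C^1$-close to these leaves, so it meets the line arbitrarily close to each crossing.

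**Persistence.** The conclusions use only the sinks, the horseshoe with $d_u>1-\eta$, one transverse crossing, and orbits of $W^u(O)$ entering the basins of the sinks and the set $\{x<x_1\}$. These are $C^2$-open conditions. The set $\{x<x_1\}$ still leads to the tragedy, because the risk bracket stays positive at $x=0$ and the cost bracket stays positive at $(x,r)=(0,1)$. ∎

### E. Proof of Theorem 4

Apply Lemma 3 with $J=[a_0-1,a_0+1]$, $m$ large and $l=m-1$. The image of the graph $p=\psi_{m-1}(q)$ under $F_a$ is the curve

$$
\bigl(q,\ f_a(q)-\psi_{m-1}(q)\bigr).
$$

It lies in the unstable manifold of $P$ as a fixed point of $F_a^{m+1}$. Its height above the stable graph of $P$ is

$$
f_a(q)-\psi_{m-1}(q)-\psi(q).
$$

By (S10), this function has a nondegenerate minimum near $q=\frac12$. The minimum value crosses zero with nonzero speed at some $a$ near $a_0$. This is a quadratic homoclinic tangency that unfolds generically, and the closure of its orbit has a compact neighborhood $\mathcal K\subset(0,\infty)^2$.

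By Theorem 1, for each small $\varepsilon$ the family $R$ also has such a tangency, and its saddle contracts area. The product of the two multipliers is less than $1$ and tends to $1$ as $\varepsilon\to0$, while each multiplier stays away from $1$. Hence there are no resonances up to any prescribed order once $\varepsilon$ is small.

Now (F3) gives the strange attractors and infinitely many sinks with orbits in $\mathcal K$. Lemma 4 gives the common boundary. ∎
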